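# A Global Algorithm That Reaches C-Stationary Points for a Class of Equilibrium Programs with Shared Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo and Lin solve the stationarity systems of an equilibrium program with equilibrium constraints (EPEC) by a globalized Levenberg-Marquardt method. Their theorem guarantees only stationarity for a merit function, unless an accumulation point is assumed to be a solution satisfying an error bound. We modify the method so that their theorem remains valid and, for a class of EPECs, this assumption can be dropped. The class is defined by a boundedness condition and a boundary regularity condition along a deformation of the constraints. It allows nonconvex objectives and multivalued follower responses. For almost every problem in the class, with probability one, the iterates converge from every starting point to a C-stationary point, with any prescribed R-order up to two. With four or more leaders, this result uses either a rank condition or additional Newton starts. Examples show that the original algorithm can fail in this class, and that the result does not extend to M- or S-stationarity.

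**Key words:** *EPEC, C-stationarity, Levenberg-Marquardt method, homotopy, global convergence, quadratic convergence*

**Mathematics Subject Classification:** *90C30, 90C33, 65H20, 91A65*

## 1 Introduction

We study the EPEC in which each leader $\nu=1,\dots,N$ chooses its own variable $x^\nu\in\Re^{n_\nu}$ and the shared variable $y\in\Re^l$ so as to solve

$$\min_{x^\nu,y}\ \theta^\nu(x,y)\quad\text{s.t.}\quad g^\nu(x,y)\le0,\quad h^\nu(x,y)=0,\quad 0\le G(x,y)\perp H(x,y)\ge0. \tag{1.1}$$

Here $x=(x^1,\dots,x^N)\in\Re^n$, the mapping $g=(g^1,\dots,g^N)$ has $p$ components, and $G,H$ have $m$ components. All data are of class $C^{2,1}$, that is, their second derivatives are locally Lipschitz.

Guo and Lin [11], building on [12], write the stationarity conditions of (1.1) as a constrained equation $F(w)=0$, $w\in W$. They apply a Levenberg-Marquardt (LM) method globalized in the manner of [15]. Their main result [11, Theorem 3.3] has two parts. Every accumulation point is stationary for $\frac12\|F\|^2$ on $W$. If an accumulation point is a solution at which an error bound with exponent $\gamma\ge4/5$ holds, then the whole sequence converges with order $2\gamma/(2-\gamma)$. Thus the iterates may have no accumulation point or may approach a nonsolution, and the error bound concerns a point that is not known in advance. Local analyses of LM methods, such as [1, 5], do not address these difficulties.

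Other approaches rely on special structure. For a single-valued Lipschitzian follower response, Outrata [17] derives Clarke-type conditions, whose solvability on compact convex strategy sets follows from a fixed point theorem. Hori, Tsuyuguchi and Fukuda [14] smooth a single-valued response and study limits of stationary equilibria of the smoothed games, which must themselves be computed. A class of quadratic games is solved by smoothing in [13], and existence under a potential structure is proved in [16]. The closest work to ours is that of Červinka [8]. He extends the homotopy method of Ralph and Stein [18] to EPECs with convex quadratic objectives and linear complementarity constraints, and analyzes the difficulties of that extension.

Our purpose is to strengthen the global part of the theorem of Guo and Lin. Our algorithm has a parameter $\omega\in(1,2]$. For $\omega=3/2$ it has all the properties in their theorem under their hypotheses. Under Assumption 2.2, which involves only the constraints, it has two further properties, with probability one and for every starting point.

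- If a constraint qualification holds on the whole feasible set, then the iterates are bounded and every accumulation point is C-stationary for the EPEC.
- For almost all data, even without that qualification, the whole sequence converges to a C-stationary point with R-order at least $\omega$. When $N\ge4$, this requires a rank condition or an optional restart step.

In both cases the existence of a solution is part of the conclusion, and no error bound is assumed. We know of no earlier guarantee of this kind for EPECs with nonconvex objectives and multivalued responses.

The proof rests on a square system that selects certain C-stationary points and is homogeneous in the multipliers of each leader separately. A solution curve can then pass through points where multipliers become infinite, and a symmetry prevents it from returning to its start. Several tools are classical: probability-one homotopies and curve tracing [3, 9], their combination with descent methods [6], the smooth parametrization of complementarity [20], and the symmetry argument from homotopy proofs of the Borsuk-Ulam theorem [2].

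We write $F'$ for the Jacobian, $\nabla F$ for its transpose, and $\nabla_\nu$ for the transposed Jacobian with respect to $(x^\nu,y)$. The projection onto $W$ is $P_W$, the Hadamard product is $\circ$, and $M^\dagger$ is the pseudoinverse of $M$. Scalar functions, minima and inequalities act componentwise.

## 2 Stationarities and Reformulations

**Definition 2.1.** A feasible point $(x,y)$ is *C-stationary* if each leader $\nu$ has multipliers $(\lambda^\nu,\mu^\nu,u^\nu,v^\nu)$ such that

$$\begin{gathered}
\mathcal L^\nu:=\nabla_\nu\theta^\nu+\nabla_\nu g^\nu\lambda^\nu+\nabla_\nu h^\nu\mu^\nu-\nabla_\nu G\,u^\nu-\nabla_\nu H\,v^\nu=0,\\
\lambda^\nu\ge0,\quad \lambda^\nu\circ g^\nu=0,\quad u^\nu\circ G=0,\quad v^\nu\circ H=0,\quad u^\nu\circ v^\nu\ge0.
\end{gathered}\tag{2.1}$$

It is *M-stationary* if the multipliers also satisfy $\max(u^\nu,v^\nu)\ge0$. Leader $\nu$ is *qualified* at a feasible point if (2.1), with $\theta^\nu$ replaced by zero, admits only the zero multiplier.

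The usual MPEC linear independence and Mangasarian-Fromovitz conditions each imply that the leader is qualified. As in [11, (2.9)–(2.10)], C-stationarity is expressed by

$$F(w)=0,\quad w\in W,\tag{2.2}$$

where $w=(x,y,s,z_1,z_2,z_3,\lambda,\mu,u,v)$ and $W=\{w\mid s,z_1,z_2,z_3,\lambda\ge0\}$. The components of $F$ are

$$\lambda^Tz_1,\quad z_1+g,\quad z_2-G,\quad z_3-H,\quad z_2^Tz_3$$

and, for each $\nu$,

$$\mathcal L^\nu,\quad h^\nu,\quad u^\nu\circ z_2,\quad v^\nu\circ z_3,\quad s^\nu-u^\nu\circ v^\nu .$$

**Assumption 2.2.** The equalities are shared, $h^1=\dots=h^N=h$, and $h$ has $l-m\ge0$ components. We are given constraint functions $g_t,h_t,G_t,H_t$ of class $C^{2,1}$ in $(t,x,y)$, equal to those of (1.1) at $t=1$, with the following properties.

(B1) For some $\varepsilon>0$, the set of $(t,x,y)$ with $t\in[0,1]$, $g_t\le\varepsilon$, $|h_t|\le\varepsilon$ and $|\min(G_t,H_t)|\le\varepsilon$ is bounded.

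(B2) For each $t\in[0,1]$, leader $\nu$ is qualified at those feasible points at which some component of $g_t^\nu$ vanishes.

(B3) Each $g_0^\nu$ is convex and depends only on $x^\nu$, and $g_0(\bar x)<0$ for a given $\bar x$. The functions $h_0,G_0,H_0$ depend only on $y$, and the system $h_0=0$, $0\le G_0\perp H_0\ge0$ has a unique solution $\bar y$, which is given. It is strictly complementary, and the $l$ active gradients at $\bar y$ are linearly independent.

The assumption places no condition on the objectives. Condition (B2) requires nothing at points where the leaders' inequalities are inactive. The next result gives two explicit cases.

**Proposition 2.3.** *Let each $g^\nu$ be convex and depend only on $x^\nu$, let $X=\{x\mid g(x)\le0\}$ be bounded, and let $g(\bar x)<0$. Assumption 2.2 holds in each of the following cases.*

(a) *The equalities are shared and have $l-m$ components, and the set in (B1) is bounded for the original constraints. At every feasible point, the relations*
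$$\nabla_yh\,\mu=\nabla_yG\,u+\nabla_yH\,v,\quad u\circ G=v\circ H=0,\quad u\circ v\ge0$$
*imply $(\mu,u,v)=0$. For $x=\bar x$ the shared constraints have exactly one solution, and it is strictly complementary.*

(b) *We have $l=m$ and $G=y$, and there are no equalities. For some $\delta>0$, the set $\{(x,y)\mid g\le\delta,\ y\ge-\delta,\ \min(y,H)\le\delta\}$ is bounded. The matrix $\nabla_yH$ is a P-matrix whenever $x\in\partial X$, $y\ge0$ and $\min(y,H)\le0$.*

*Proof.* Take $g_t=g$. By convexity, the sets $\{g\le\varepsilon\}$ are bounded. By Slater's condition, a point of $X$ with an active inequality lies in $\partial X$, and $\lambda^\nu=0$ follows in the qualification test once $(\mu^\nu,u^\nu,v^\nu)=0$.

In case (a), evaluate $h,G,H$ at $(\bar x+t(x-\bar x),y)$. Since $\{g\le\varepsilon\}$ is convex and contains $\bar x$, conditions (B1)–(B3) follow directly from the hypotheses.

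In case (b), take $G_t=y$ and $H_t=tH+(1-t)(y+1)$. Then (B3) holds with $\bar y=0$. If $\min(y_i,H_i)>\delta$, then $\min(y_i,H_{t,i})\ge\min(\delta,1)$, which gives (B1). At a feasible point for the parameter $t$, the inequality $y_i>0$ forces $H_i\le0$. Hence $M=t\nabla_yH+(1-t)I$ is a P-matrix if $x\in\partial X$. The $y$-rows of the qualification test read $u=-Mv$, so $v\circ Mv\le0$. For a P-matrix this implies $v=0$, and then $u=0$. This proves (B2). □

For the rest of this section, Assumption 2.2 is in force. Put

$$\theta_t^\nu=t\theta^\nu+\tfrac12(1-t)\|x^\nu-\bar x^\nu\|^2 .$$

Let $\varphi(b)=\max(b,0)^2$. Let $\psi(b)=3b^2-2b^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Both functions have Lipschitz derivatives. For $\xi=(x,y,\alpha,\beta)\in\Re^{n+l+p+m}$, define

$$\begin{aligned}
E(\xi,t)&=\big(g_t+\varphi(-\alpha),\ h_t,\ G_t-\varphi(\beta-1),\ H_t-\varphi(-\beta)\big),\\
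A(\xi,t)&=\big[-\nabla G_t\operatorname{diag}(1-\psi(\beta))-\nabla H_t\operatorname{diag}\psi(\beta),\ \ \nabla h_t\big],\\
f^\nu(\xi,t)&=\nabla_\nu\theta_t^\nu+\nabla_\nu g_t^\nu\,\varphi(\alpha^\nu).
\end{aligned}$$

The matrix $A$ has size $(n+l)\times l$. Denote its $x^\nu$-rows by $A_\nu$ and its $y$-rows by $J$. With $\pi^\nu=(\pi_0^\nu,q^\nu)\in\Re\times\Re^l$ and $\zeta=(\xi,\pi^1,\dots,\pi^N)$, set

$$\Psi(\zeta,t)=\left(E,\ \ \Big(\pi_0^\nu f^\nu+\begin{pmatrix}A_\nu\\ J\end{pmatrix}q^\nu\Big)_{\nu=1}^N,\ \ \big(\|\pi^\nu\|^2-1\big)_{\nu=1}^N\right).\tag{2.3}$$

This mapping is of class $C^{1,1}$. Both $\zeta$ and $\Psi$ have $n+l+p+m+N(l+1)$ components.

Call $\zeta$ *normal* if every $\pi_0^\nu$ is nonzero. For a normal $\zeta$, split $q^\nu/\pi_0^\nu=(\tilde q^\nu,\mu^\nu)\in\Re^m\times\Re^{l-m}$ and define $w(\zeta)\in W$ by

$$\begin{gathered}
\lambda=\varphi(\alpha),\quad z_1=\varphi(-\alpha),\quad z_2=\varphi(\beta-1),\quad z_3=\varphi(-\beta),\\
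u^\nu=(1-\psi(\beta))\circ\tilde q^\nu,\quad v^\nu=\psi(\beta)\circ\tilde q^\nu,\quad s^\nu=u^\nu\circ v^\nu .
\end{gathered}\tag{2.4}$$

Substitution shows that $F(w(\zeta))=0$ at every normal zero of $\Psi(\cdot,1)$. The C-stationary points obtained in this way are those at which all leaders divide their multipliers between $G_i$ and $H_i$ in the same proportion. This selection, reminiscent of Rosen's normalized equilibria [19], is what makes the system square.

**Definition 2.4.** A zero of $\Psi(\cdot,1)$ is *nondegenerate* if it is normal, the Jacobian of $\Psi(\cdot,1)$ is nonsingular there, and no component of any $\tilde q^\nu$ vanishes.

**Lemma 2.5.** (a) *For some $\varepsilon_1>0$, the set $\{(\zeta,t)\mid t\in[0,1],\ \|\Psi(\zeta,t)\|\le\varepsilon_1\}$ is compact.*

(b) *Up to the sign changes $\pi^\nu\mapsto-\pi^\nu$, the mapping $\Psi(\cdot,0)$ has a unique zero $\zeta^0$. Its Jacobian there is nonsingular.*

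*Proof.* (a) Otherwise there is a sequence along which $\Psi\to0$ and $\|\zeta\|\to\infty$. Since $E\to0$, condition (B1) bounds $(x,y)$. It follows that $\beta$ is bounded and $\alpha$ is bounded below. Also $\|\pi^\nu\|\to1$. Along a subsequence, therefore, $(t,x,y,\beta)$ converges and some $\alpha_i^\nu\to+\infty$. The limit is feasible and has $g_{t,i}^\nu=0$.

After a sign change we may assume $\pi_0^\nu\ge0$. Divide the gradient block of leader $\nu$ in (2.3) by $\|(\pi_0^\nu\varphi(\alpha^\nu),q^\nu)\|$. This norm is bounded away from zero, and $\pi_0^\nu$ divided by it tends to zero. Hence the objective term disappears in the limit. Splitting the limit of the scaled $q^\nu$ as in (2.4), we obtain a nonzero multiplier that contradicts (B2).

(b) The equation $E=0$ gives $y=\bar y$, and strict complementarity determines $\beta$. The matrix $J$ is nonsingular and the $y$-part of $f^\nu$ is zero. Hence $q^\nu=0$ and $\pi_0^\nu=\pm1$. The remaining equations are the KKT conditions for projecting $\bar x^\nu$ onto $\{g_0^\nu\le0\}$. Thus $x=\bar x$ and $\alpha=-\sqrt{-g_0(\bar x)}$.

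Consider a vector in the kernel of the Jacobian. Its $y$-part vanishes by the active shared constraints, and its $\beta$-part by the inactive ones. The $y$-rows of the gradient blocks, the sphere equations, the $x$-rows and the equations for $g_0$ then show in turn that its $q$-, $\pi_0$-, $x$- and $\alpha$-parts vanish. □

**Lemma 2.6.** *Let $\zeta^*$ be a nondegenerate zero and let $W^*$ be the solution set of (2.2). Then $\operatorname{dist}(w,W^*)=O(\|F(w)\|)$ for $w\in W$ near $w^*=w(\zeta^*)$.*

*Proof.* We have $\alpha_i^*\ne0$ and $\beta_i^*\notin\{0,1\}$, since otherwise a column of the Jacobian would vanish. Consider those components of $\lambda,z_1,z_2,z_3,u,v$ that vanish at $w^*$. By (2.4) and Definition 2.4, each of them occurs in one of the products

$$\lambda_iz_{1,i},\qquad z_{2,i}z_{3,i},\qquad u_i^\nu z_{2,i},\qquad v_i^\nu z_{3,i}$$

with a factor that is nonzero at $w^*$. On $W$, these products are at most $\|F(w)\|$ in absolute value. Hence these components are $O(\|F(w)\|)$.

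Set them to zero and then put $s=u\circ v$. This moves $w$ by $O(\|F(w)\|)$ onto a smooth manifold $\mathcal M$, which near $w^*$ lies in $W$. On $\mathcal M$, the equation $F=0$ reduces to

$$R:=(\mathcal L^1,\dots,\mathcal L^N,\ z_1+g,\ h,\ z_2-G,\ z_3-H)=0 .$$

The mapping $w(\cdot)$ sends a neighborhood of $\zeta^*$ into $\mathcal M$. Up to nonzero factors, the components of $R(w(\zeta))$ are distinct components of $\Psi(\zeta,1)$. Therefore $R|_{\mathcal M}$ is a submersion at $w^*$, and the implicit function theorem gives the estimate. □

We now specify the meaning of "almost all data". Fix a finite-dimensional space $\mathcal P$ of smooth functions of $(x,y)$ in which the value and gradient at any one point can be prescribed arbitrarily. The affine functions are an example. Let EPEC($a$) be obtained by adding an element of $\mathcal P$ to each component of $\theta,g,h,G,H$, where $a$ collects the coefficients. Shared constraints remain shared.

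If $\mathcal P$ consists of the affine functions divided by $1+\|(x,y)\|^2$, then EPEC($a$) satisfies Assumption 2.2 for all small $a$. To see this, add $t$ times the perturbation to the deformation. Condition (B1) persists because the perturbation is uniformly small, (B2) persists by compactness, and (B3) is unchanged.

**Theorem 2.7.** *For almost every $a$ such that EPEC($a$) satisfies Assumption 2.2, the following statements hold for EPEC($a$).*

(i) *Every normal zero of $\Psi(\cdot,1)$ is nondegenerate.*

(ii) *Every zero of $\Psi(\cdot,1)$ is normal, provided that*
$$N\le3,\qquad\text{or}\qquad \operatorname{rank}J(\xi,1)\ge l-1\ \text{ whenever }E(\xi,1)=0.\tag{2.5}$$

(iii) *A normal zero exists, whether or not (2.5) holds.*

*Proof.* Let $\mathcal J=(E,A,f^1,\dots,f^N)$. For $t=1$ and fixed $\xi$, the mapping $a\mapsto\mathcal J$ is affine and onto. We use the following consequence.

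(∗) *If $Y$ is a semialgebraic set of codimension greater than $n$ in the space of pairs $(A,f)$, then $\mathcal J(\cdot,1)$ misses $\{0\}\times Y$ for almost every $a$.*

Indeed, $\{0\}\times Y$ is a finite union of manifolds of codimension greater than $\dim\xi$. Their preimages in $(\xi,a)$-space are $C^1$ manifolds of dimension less than $\dim a$, and these project onto null sets.

(i) Use the normalization $\pi_0^\nu=1$ instead of $\|\pi^\nu\|=1$, which does not affect nonsingularity. The resulting square system is submersive in $a$. By Sard's theorem for $C^1$ mappings between spaces of equal dimension, all its zeros are nonsingular for almost every $a$.

For fixed $q^1,\dots,q^N$, the gradient equations impose $n+Nl$ independent linear conditions on $(A,f)$. Multipliers with a zero component form a set of dimension $Nl-1$. The pairs $(A,f)$ admitting such multipliers therefore have codimension at least $n+1$, and (∗) applies.

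(ii) Suppose that $K=\{\nu\mid\pi_0^\nu=0\}$ is nonempty and that the vectors $q^\nu$, $\nu\in K$, span a space of dimension $r\ge1$. Up to scaling of each $\pi^\nu$, such multipliers form a set of dimension at most

$$r(l-r)+|K|(r-1)+(N-|K|)l .$$

For fixed multipliers, the equations say that $J$ vanishes on this span, that $A_\nu q^\nu=0$ for $\nu\in K$, and that $f^\nu$ is determined by $A$ for $\nu\notin K$. These are $rl+n+(N-|K|)l$ independent linear conditions. The corresponding pairs $(A,f)$ thus have codimension at least

$$n+r^2-|K|(r-1).$$

This exceeds $n$ if $r=1$ or $|K|\le3$. The rank condition in (2.5) permits only $r=1$. In either case, (∗) applies.

(iii) Split $f^\nu=(f_x^\nu,f_y^\nu)$ and put

$$V^\circ=\{(A,f)\mid\det J\ne0,\ f_x^\nu=A_\nu J^{-1}f_y^\nu\text{ for all }\nu\}.$$

This is the graph of a rational mapping. Its real Zariski closure $V$ is therefore irreducible of codimension $n$. The set $V\setminus V^\circ=V\cap\{\det J=0\}$ is a proper algebraic subset and has larger codimension [7]. By (∗), it suffices to show that $\mathcal J(\cdot,1)$ meets $\tilde V=\{0\}\times V$.

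The existence of $\pi^\nu\ne0$ solving the gradient block of leader $\nu$ is a determinantal condition. It holds on $V^\circ$, hence on $V$. So every $(\xi,t)\in\mathcal J^{-1}(\tilde V)$ extends to a zero of $\Psi$. By Lemma 2.5(a), for $t\in[0,1]$ all such $\xi$ lie in the interior of one closed ball $\mathcal B$. By Lemma 2.5(b) and its proof, $\mathcal J(\cdot,0)$ meets $\tilde V$ exactly once, transversally, at a point of $\{0\}\times V^\circ$.

By the theorem of Borel and Haefliger [10], a real algebraic set has a fundamental class in Borel-Moore homology modulo two, which is the local generator at manifold points of top dimension. Let $d=\dim\xi=\operatorname{codim}\tilde V$. Pulling back the Alexander dual of the class of $\tilde V$ by $\mathcal J(\cdot,t)$ gives an intersection number in

$$H^d(\Re^d,\Re^d\setminus\mathcal B;\mathbb Z_2)=\mathbb Z_2 .$$

It is independent of $t$ and equals one at $t=0$. It would be zero if $\mathcal J(\cdot,1)$ missed $\tilde V$. □

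## 3 Algorithms for Constrained Equations

Let now $F$ be any continuously differentiable mapping and $W$ any nonempty closed convex set. Put $W^*=\{w\in W\mid F(w)=0\}$, and consider

$$\min_{w\in W}\ \Theta(w):=\tfrac12\|F(w)\|^2.\tag{3.1}$$

For $w\in W\setminus W^*$, the LM step $d(w)$ is the unique solution of

$$\min_d\ \|F(w)+F'(w)d\|^2+\eta\|F(w)\|\,\|d\|^2\quad\text{s.t.}\quad w+d\in W.\tag{3.2}$$

The local hypothesis of [11] is the following.

**Assumption 3.1.** The point $w^*$ belongs to $W^*$, the Jacobian $F'$ is Lipschitz near $w^*$, and for some $c>0$ we have $c\operatorname{dist}^{1/\gamma}(w,W^*)\le\|F(w)\|$ for all $w\in W$ near $w^*$.

If $\gamma>1$, every point of $W$ near $w^*$ is a solution, so we consider only $\gamma\le1$. The following algorithm may use a sequence of *candidates* $\hat w^k\in W$.

**Global Algorithm:**

**Step 0:** Choose $w^0\in W$, $\eta>0$, $\sigma,\varrho,\varsigma\in(0,1)$ and $\omega\in(1,2]$. Set $k:=0$.

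**Step 1:** Put $r_k=\|F(w^k)\|$, and stop if $r_k=0$. Compute $d^k=d(w^k)$ and the candidate $\hat w^k$, if there is one.

**Step 2:** If
$$\|F(w^k+d^k)\|\le\min\{\varsigma r_k,\ (k+1)r_k^\omega\},\tag{3.3}$$
set $w^{k+1}=w^k+d^k$, increase $k$, and go to Step 1.

**Step 3:** Put $w^k(t)=P_W(w^k-t\nabla\Theta(w^k))$. Find the largest $t_k\in\{1,\varrho,\varrho^2,\dots\}$ such that
$$\Theta(w^k(t_k))\le\Theta(w^k)+\sigma\nabla\Theta(w^k)^T(w^k(t_k)-w^k).\tag{3.4}$$
Pick any point of the segment $[w^k,w^k+d^k]$, for instance by a line search. Among this point, $w^k(t_k)$ and $\hat w^k$, let $w^{k+1}$ be one with the least value of $\Theta$. Increase $k$ and go to Step 1.

For the system (2.2), the candidates come from $\Psi$. Let $B=(b^0,B^1,\dots,B^N)$ consist of a vector of the size of $E$ and matrices $B^\nu\in\Re^{(n_\nu+l)\times(l+1)}$. Put

$$\Psi_B(\zeta,t)=\Psi(\zeta,t)+t(1-t)\big(b^0,\ (B^\nu\pi^\nu)_{\nu=1}^N,\ 0\big).$$

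**Path Procedure:** Draw $B$ once from a distribution with a density. Fix a sequence $\iota(1),\iota(2),\dots$ in which every positive integer occurs infinitely often. For $j=1,2,\dots$, perform the following stage.

**Step P1:** Put $\Phi=\Psi_{B/\iota(j)}$. Starting at $\chi=(\zeta^0,0)$, take $j^2$ steps
$$\chi^+=\chi+j^{-1}T(\chi)-\Phi'(\chi)^\dagger\Phi(\chi),\tag{3.5}$$
stopping earlier if $\Phi'(\chi)$ loses rank or $t>1$. Here $T(\chi)$ is the unit vector in $\ker\Phi'(\chi)$, oriented so that $t$ increases initially and $\det[\Phi'(\chi)^T,T(\chi)]$ keeps its sign.

**Step P2:** Apply Newton's method to $\Psi(\cdot,1)=0$, starting from the $\zeta$ visited in Step P1 with the least $\|\Psi(\zeta,1)\|$. Continue as long as the Jacobian is nonsingular, $\min_\nu|\pi_0^\nu|\ge1/j$, and each step at least halves $\|\Psi(\cdot,1)\|$.

**Step P3 (optional):** Perform another such Newton run, starting from the $j$-th term of a fixed sequence that is dense in $\zeta$-space.

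List the points $\zeta$ visited by the procedure as $\hat\zeta^0,\hat\zeta^1,\dots$, and let $\hat w^k=w(\hat\zeta^k)$ whenever $\hat\zeta^k$ is normal.

The procedure advances by one step per iteration of the Global Algorithm, at the cost of one matrix factorization. It uses no Lipschitz or error bound constants. Step P3 is an exhaustive search, and we need it only when (2.5) fails. The two situations are covered by the following condition.

(ND) *Either all zeros of $\Psi(\cdot,1)$ are nondegenerate, or Step P3 is used, a normal zero exists, and all normal zeros are nondegenerate.*

**Lemma 3.2.** *Under Assumption 2.2, the following holds for almost every $B$. A subsequence of $\{\hat\zeta^k\}$ converges to a zero of $\Psi(\cdot,1)$. Under (ND), the whole sequence converges Q-quadratically to a nondegenerate zero.*

*Proof.* We first construct a curve. For $0<t<1$, zero is a regular value of $(B,\zeta,t)\mapsto\Psi_B(\zeta,t)$. Indeed, $B$ controls all rows except the sphere equations, and these are controlled by $\pi$. The zero set is thus a $C^{1,1}$ manifold of dimension $\dim B+1$.

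Bates [4] proved that the critical values of a $C^{1,1}$ mapping from $\Re^{d+1}$ to $\Re^d$ form a null set. Apply this, in charts, to the projection of the zero set onto $B$. For almost every $B$, zero is then a regular value of $\Psi_{B/\iota}$ on $0<t<1$ for every positive integer $\iota$.

Fix such a $B$. Fix $\iota$ so large that $\|\Psi\|\le\varepsilon_1$ at all zeros of $\Phi=\Psi_{B/\iota}$ with $t\in[0,1]$. By Lemma 2.5,

$$Z=\{(\zeta,t)\mid\Phi(\zeta,t)=0,\ 0\le t<1\}$$

is a bounded one-dimensional manifold whose boundary consists of the $2^N$ sign copies of $(\zeta^0,0)$. The sign changes preserve $Z$. No nontrivial sign change has a fixed point in $Z$, because $\|\pi^\nu\|=1$.

Let $\Gamma$ be the component of $Z$ containing $(\zeta^0,0)$. If $\Gamma$ were a compact arc, its other endpoint would be the image of $(\zeta^0,0)$ under a nontrivial sign change. That sign change would map $\Gamma$ to itself. But a continuous self-mapping of a compact arc has a fixed point, a contradiction.

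Hence $\Gamma$ is a half-open arc. Since $\Gamma\cap\{t\le t'\}$ is compact for each $t'<1$, we have $t\to1$ along $\Gamma$. By boundedness, $\Psi(\zeta,1)\to0$ along $\Gamma$.

We next show that Step P1 traces $\Gamma$. The arc length parametrization of $\Gamma$ solves $\dot\chi=T(\chi)$. On a neighborhood of a compact initial subarc, let $C$ bound $\|\Phi'^\dagger\|$ and the Lipschitz constants of $\Phi'$ and $T$. Since $\Phi(\chi)+\Phi'(\chi)(\chi^+-\chi)=0$,

$$\|\Phi(\chi^+)\|\le C\big(j^{-1}+C\|\Phi(\chi)\|\big)^2 .$$

For large $j$ with $\iota(j)=\iota$, induction gives $\|\Phi\|\le4Cj^{-2}$ while the iterates stay in this neighborhood. So (3.5) is Euler's method with step $j^{-1}$ and an additional local error $O(j^{-2})$. By the discrete Gronwall inequality, it follows the entire subarc with error $O(j^{-1})$.

Consequently, if there are infinitely many stages, then $\Psi(\cdot,1)$ tends to zero along a subsequence of the starting points of Step P2. If there are finitely many stages, the last Newton run never ends, and its residuals tend to zero. In both cases Lemma 2.5(a) gives the first assertion.

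Now assume (ND). For large $j$, a Newton run starting sufficiently near a nondegenerate zero never ends. If there were infinitely many stages, such a start would occur, in Step P2 under the first alternative and in Step P3 under the second. Hence some run never ends. Its accumulation points are zeros with $|\pi_0^\nu|\ge1/j$, so they are nondegenerate. The local convergence theorem for Newton's method completes the proof. □

We can now state the main result. For $\omega=3/2$, the lower bound on $\gamma$ in part (ii) is $4/5$, so parts (i) and (ii) contain the conclusions of [11, Theorem 3.3]. Their proofs adapt known estimates [5, 12, 15]. The new assertions are (iii) and (iv).

**Theorem 3.3.** *Let $\{w^k\}$ be generated by the Global Algorithm from any $w^0\in W$, and suppose that it does not stop at a solution. For any continuously differentiable $F$, any closed convex $W$ and any candidates, the following statements hold.*

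(i) *Every accumulation point is a stationary point of (3.1).*

(ii) *Suppose that Assumption 3.1 holds at an accumulation point $w^*$ with $\frac{2\omega-1}{\omega+1}\le\gamma\le1$. Then (3.3) holds for all large $k$, $w^k\to w^*$, and*
$$r_{k+1}=O\big(r_k^{(1+\gamma)/(2-\gamma)}\big).$$
*If also $\gamma>2/3$, then $\|w^{k+1}-w^*\|=O(\|w^k-w^*\|^{2\gamma/(2-\gamma)})$.*

*Now let the equation be (2.2), let Assumption 2.2 hold, and let the candidates come from the Path Procedure. For all $B$ outside a null set independent of $w^0$, the following statements hold.*

(iii) *If every leader is qualified at every feasible point of (1.1), then $\{w^k\}$ is bounded and every accumulation point solves (2.2).*

(iv) *Under (ND), $\{w^k\}$ converges to a solution $w^*$ of (2.2), and there is $\kappa\in(0,1)$ such that $\|w^k-w^*\|\le\kappa^{\omega^k}$ for all large $k$.*

*Proof.* The residuals $r_k$ are nonincreasing. The projection satisfies

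$$\nabla\Theta(w^k)^T(w^k(t)-w^k)\le-\|w^k(t)-w^k\|^2/t.\tag{3.6}$$

Comparing $d^k$ with $d=0$ in (3.2), and combining (3.4) with (3.6), we get

$$\|d^k\|\le\sqrt{r_k/\eta},\qquad\|w^k(t_k)-w^k\|\le r_k/\sqrt{2\sigma}.\tag{3.7}$$

(i) If (3.3) holds infinitely often, then $r_k\to0$ and every accumulation point is a solution. Otherwise Step 3 is used for all large $k$.

Suppose that an accumulation point $w^*$ is not stationary, and put $e_k(t)=\|w^k(t)-w^k\|$. There is $\bar e>0$ such that $e_k(1)\ge\bar e$ whenever $w^k$ is near $w^*$. Since $e_k(t)/t$ is nonincreasing in $t$, the right side of (3.6) is at most $-\bar e\,e_k(t)\le-t\bar e^2$ for $t\le1$.

We also have $e_k(t)\le t\|\nabla\Theta(w^k)\|$. By uniform continuity of $\nabla\Theta$ near $w^*$, there is $\bar t\in(0,1]$ such that the first-order Taylor remainder of $\Theta$ is at most $(1-\sigma)\bar e\,e_k(t)$ for $t\le\bar t$. Hence $t_k\ge\varrho\bar t$. So $\Theta$ decreases by at least $\sigma\varrho\bar t\bar e^2$ infinitely often, which is impossible.

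(ii) Note that $\gamma>1/2$. For $w\in W\setminus W^*$ near $w^*$, write $d=d(w)$ and $w_+=w+d$. Let $r,r_+$ be the residuals at $w,w_+$. Let $D,D_+$ be their distances to $W^*$, attained at $\bar w,\bar w_+$. Comparison with $\bar w-w$ in (3.2) gives

$$\eta r\|d\|^2\le O(D^4)+\eta rD^2 .$$

Since $D^2=O(r^{2\gamma})=O(r)$, we obtain $\|d\|=O(D)$, and hence $\|\bar w_+-w\|=O(D)$.

Put $e=F(w)+F'(w)d$. The optimality condition of (3.2) yields

$$e^TF'(w)(\bar w_+-w_+)+\eta r\,d^T(\bar w_+-w_+)\ge0 .$$

Here $F'(w)(\bar w_+-w_+)=-e+O(D^2)$. Therefore $\|e\|^2=O(D^4+rDD_+)$. As $r_+\le\|e\|+O(D^2)$ and $D_+=O(r_+^\gamma)$, it follows that

$$r_+=O\big(\max\{D^2,\ (rD)^{1/(2-\gamma)}\}\big).$$

Now use $D=O(r^\gamma)$, $r=O(D)$ and $\frac{1+\gamma}{2-\gamma}\le2\gamma$. We obtain

$$r_+=O\big(r^{(1+\gamma)/(2-\gamma)}\big),\qquad D_+=O\big(D^{2\gamma/(2-\gamma)}\big).\tag{3.8}$$

The lower bound on $\gamma$ means that $\frac{1+\gamma}{2-\gamma}\ge\omega$. So (3.3) holds whenever $k$ is large and $w^k$ lies in a fixed small ball about $w^*$. By (3.7), consecutive steps satisfying (3.3) from index $k$ onward have total length at most $\sqrt{r_k/\eta}/(1-\sqrt\varsigma)$. Starting from a sufficiently close iterate, the sequence therefore stays in that ball and converges. Its limit is $w^*$, and (3.8) gives the residual estimate.

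If $\gamma>2/3$, the distances to $W^*$ decrease superlinearly by (3.8). Then

$$\|w^{k+1}-w^*\|\le\sum_{i>k}\|d^i\|=O(\operatorname{dist}(w^{k+1},W^*))=O\big(\|w^k-w^*\|^{2\gamma/(2-\gamma)}\big).$$

(iii) A zero of $\Psi(\cdot,1)$ with $\pi_0^\nu=0$ would show that leader $\nu$ is not qualified. Thus all zeros are normal, and Lemma 3.2 gives $\liminf\|F(\hat w^k)\|=0$. Either (3.3) holds infinitely often, or $r_{k+1}\le\|F(\hat w^k)\|$ for all large $k$ that have a candidate. In both cases $r_k\to0$.

By (B1), the components $x,y$, and hence $z_1,z_2,z_3$, are bounded. Suppose that the multipliers of some leader are unbounded. Divide them by their norm and pass to a limit, using $F(w^k)\to0$ and $s\ge0$. The result is a nonzero solution of (2.1) with zero objective at a feasible point, a contradiction. So the multipliers are bounded, and so is $s$.

(iv) Let $\zeta^*$ be the limit in Lemma 3.2. For some $\kappa_0\in(0,1)$ and all large $k$, we have $\|F(\hat w^k)\|\le\kappa_0^{2^k}$. Hence

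$$r_{k+1}\le\max\big\{\min\{\varsigma r_k,(k+1)r_k^\omega\},\ \kappa_0^{2^k}\big\}.$$

This first gives $r_k=O(\varsigma^k)$. Thus $\rho_k:=(k+1)^{2/(\omega-1)}r_k$ tends to zero. It then gives

$$\rho_{k+1}\le\max\big\{\rho_k^\omega,\ \kappa_1^{2^{k+1}}\big\}\qquad(k\ge k_1)$$

for some $\kappa_1\in(0,1)$ and some $k_1$ with $\rho_{k_1}<1$. Choose $\kappa_2\in[\kappa_1,1)$ with $\rho_{k_1}\le\kappa_2^{\omega^{k_1}}$. By induction, $r_k\le\rho_k\le\kappa_2^{\omega^k}$ for $k\ge k_1$.

Only finitely many candidates are accepted. Otherwise $w(\zeta^*)$ would be an accumulation point, and by Lemma 2.6 it satisfies Assumption 3.1 with $\gamma=1$. Part (ii) would then show that Step 3 is eventually never used, a contradiction.

Hence (3.7) gives $\|w^{k+1}-w^k\|=O(\sqrt{r_k})$ for all large $k$. Summing these estimates proves (iv). □

Theorem 2.7 shows that (ND) holds for almost all data, provided that Step P3 is used when (2.5) fails. This gives the following consequence.

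**Corollary 3.4.** *For almost every $a$ such that EPEC($a$) satisfies Assumption 2.2, the following holds with probability one. Apply the Global Algorithm with the Path Procedure, including Step P3 if (2.5) fails. From every starting point, the algorithm either stops at a C-stationary point with its multipliers, or converges to one with R-order at least $\omega$. For $\omega=2$ the convergence is R-quadratic.*

## 4 Examples

In all examples, $N=2$, $n_1=n_2=l=m=1$, and there are no equalities.

**Example 4.1 (the algorithm of [11] can fail).** For $\epsilon\in[0,1)$, let

$$\theta^\nu=\tfrac12(x_\nu+1)^2-(1-\epsilon)y,\quad g^\nu=x_\nu^2-4,\quad G=y,\quad H=y-x_1-x_2 .$$

Proposition 2.3(b) applies, and both leaders are qualified everywhere. Conditions (2.1) give $v^\nu\in[\epsilon-1,0]$ and $(1+2\lambda^\nu)x_\nu=-1-v^\nu$. Hence $\lambda=0$ and $x_\nu\in[-1,-\epsilon]$. If $x\ne0$, then $H>0$, so $v=0$ and $(x,y)=(-1,-1,0)$.

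For $\epsilon>0$ this is the only solution of (2.2). The corresponding zeros of $\Psi(\cdot,1)$ have $\tilde q^\nu=\epsilon-1\ne0$, and they are nonsingular by an elimination as in Lemma 2.5(b). So Theorem 3.3(iv) applies without Step P3.

For $\epsilon=0$ there is exactly one further solution $w^\circ$, with $x=0$. Let $U$ be the intersection of $W$ with the closed ball of radius $1/2$ about $w^\circ$. For small $\epsilon>0$, the minimum $\Theta_0$ of $\Theta$ over $U$ is positive. By continuity in $\epsilon$, it is attained only inside the open ball. At these minimizers, the LM step and the projected gradient step vanish, and both steps depend continuously on $w$.

Hence, for small $\delta>0$, every step of the algorithm of [11] from the set $\{w\in U\mid\Theta(w)<\Theta_0+\delta\}$ stays in $U$. By monotonicity it stays in that set. So that algorithm fails from a nonempty relatively open set of starting points.

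**Example 4.2 (multivalued responses are covered).** Let

$$g^\nu=x_\nu^2-1,\quad G=y,\quad H=(y-2)^3+\big(\|x\|^2-\tfrac12\big)(y-2).$$

On $\partial X$ we have $\nabla_yH\ge1/2$, so Proposition 2.3(b) applies for any objectives. The follower has three responses when $\|x\|^2<1/2$. Neither leader is qualified where $\|x\|^2=1/2$ and $y=2$. Nevertheless, Corollary 3.4 applies, without Step P3, to almost all small perturbations from the bounded family $\mathcal P$ of Section 2.

**Example 4.3 (M-stationarity cannot be guaranteed).** Take $G,H$ from Example 4.1, and let

$$g^\nu=x_\nu^2-25,\quad\theta^1=\tfrac12(x_1+4x_2-1)^2-y,\quad\theta^2=\tfrac12x_2^2-y .$$

Proposition 2.3(b) applies. Conditions (2.1) give $u^\nu+v^\nu=-1$, $v^\nu\in[-1,0]$, $\lambda=0$ and

$$S:=x_1+x_2=1-v^1+3v^2,$$

where superscripts index the leaders. If $S<0$, then $v=0$ and $S=1$. If $S>0$, then $u=0$ and $S=-1$. Hence $S=0$.

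M-stationarity would require $v^1,v^2\in\{0,-1\}$, which is incompatible with $S=0$. So there is no M-stationary point, and therefore no S-stationary point. This persists under small perturbations, because the multipliers remain bounded and the M-stationarity conditions are closed.

**Example 4.4 (the boundary condition cannot be dropped).** Let

$$\theta^1=\tfrac12y^2,\quad\theta^2=-y,\quad g^\nu=x_\nu^2-9,\quad G=y+3,\quad H=y^3-3y+3-x_1-x_2 .$$

After a shift of $y$, all hypotheses of Proposition 2.3(b) hold except the P-matrix condition. Feasibility forces $G>0=H$, and (2.1) becomes

$$2\lambda^\nu x_\nu+v^\nu=0,\qquad\nabla_y\theta^\nu=3(y^2-1)v^\nu .$$

Thus $|y|\ne1$, $x_2=3\operatorname{sign}(y^2-1)$, and $x_1=-x_2\operatorname{sign}y$ if $y\ne0$. It follows that $x_1+x_2=6$ for $y<-1$, and $x_1+x_2\le0$ for $y>-1$. But $y^3-3y+3$ is at most $5$ in the first range and at least $1$ in the second. So there is no C-stationary point.

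Nor is there a point at which both leaders satisfy the Fritz John form of (2.1). Such a point would need $|y|=1$ and $|x_1|=|x_2|=3$, which is infeasible. By normalizing multipliers and passing to a limit, we see that small perturbations have no C-stationary point either.

## 5 Conclusions

Adding one curve-tracing or Newton step per iteration, with a stricter acceptance test, preserves the convergence theorem of Guo and Lin. Under Assumption 2.2, it also yields convergence to C-stationary points from every starting point for almost all data, with R-order up to two and with no assumed error bound. The examples show that the boundary condition cannot be omitted and that C-stationarity cannot be replaced by M- or S-stationarity.

We give no bound on the number of iterations before fast convergence begins, and we have not tested the method numerically. It remains open whether a curve-tracing rule can replace Step P3 when (2.5) fails.
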